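\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Thinning, Pair Entropy and Birthday Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the information divergence of a finite point process from
the Poisson process with the same mean is at least its pair entropy,
provided that no linear statistic has a larger variance than under the
Poisson process. The same argument proves the birthday inequality, at
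every sample size, for positive semidefinite collision kernels of
constant degree. It also tolerates small negative eigenvalues, and this
determines the equation of state of hard spheres in high dimension $d$.
At packing fractions up to $cd\,2^{-d}$, where $c<\frac12\ln\frac43$,
the first two virial terms give the pressure with an exponentially small
relative error. On the first half of this range the pair correlation is
exponentially close to a unit step, in an integrated sense. An
application to random binary codes is also given.
\end{abstract}

\section{Introduction and preliminaries}

\IEEEPARstart{H}{ow} much can be learned from two moments is a recurring
question in Poisson approximation \cite{AGG,BHJ}. Harremo\"es, Johnson
and Kontoyiannis \cite{HJK} proved that a random variable $X$ on
$\mathbb{N}_0$ with mean $\lambda$ and $\Var(X)\le\lambda$ satisfies
\begin{equation}
D(X\Vert\Po(\lambda))\ge\frac14\left(1-\frac{\Var(X)}{\lambda}\right)^2.
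\label{eq:HJK}
\end{equation}
Their proof is a case analysis with some numerical steps. They also
showed that no positive bound is possible when the variance exceeds the
mean.

Here we find the inequality for point processes that lies behind
(\ref{eq:HJK}). There are two reasons to look for it. One is that the
entropy of a particle system is often estimated from its pair
correlation, and one would like to know when the estimate is a bound.
The other is that lower bounds on divergence are dual to upper bounds on
partition functions, which are hard to get at high density.

Let $S$ be a standard Borel space. A \emph{point process}
$\eta=\sum_i\delta_{x_i}$ on $S$ will have a finite number $|\eta|$ of
points, with $\E|\eta|^2<\infty$. Multiple points are allowed. We write
$\eta(f)=\int f\dd\eta$. The mean measure $\mu$ and the \emph{pair
correlation} $g$ are defined by
\[
\E\,\eta(f)=\mu(f),\qquad
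\E\sum_{i\ne j}f(x_i,x_j)=\iint fg\dd\mu\dd\mu .
\]
The Poisson process with mean measure $\mu$ has distribution $\Po(\mu)$.
If $g$ does not exist then $D(\eta\Vert\Po(\mu))=\infty$. The
\emph{thinning} $t\circ\eta$ retains each point independently with
probability $t$. A \emph{kernel} is a bounded symmetric measurable
function $w$ on $S^2$, and for a finite signed measure $\ell$ we put
$w[\ell]=\iint w\dd\ell\dd\ell$. Finally, $\phi(x)=x\ln x-x+1$.

\begin{defn}
A point process is \emph{underdispersed} if
$\Var\,\eta(f)\le\mu(f^2)$ for all bounded measurable $f$.
\end{defn}

In terms of the pair correlation, this says that $1-g$ is positive
semidefinite. Examples are determinantal processes with Hermitian
kernels, and random sets with log-concave generating polynomials, such
as a uniformly chosen basis of a matroid \cite{AOV}. Thinning and
independent sums preserve the property.

\begin{thm}\label{thm:pair}
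Let $\eta$ be underdispersed, with mean measure $\mu$ and pair
correlation $g$. Then $K=1-g$ defines an operator on $L^2(\mu)$ with
eigenvalues in $[0,1]$, and
\begin{equation}
D(\eta\Vert\Po(\mu))\ge\frac12\iint\phi(g)\dd\mu\dd\mu
+\sum_{j=3}^{\infty}\frac{\operatorname{tr}K^j}{j(j-1)}.
\label{eq:pair}
\end{equation}
Equality holds if $S$ is finite and the counts $\eta(\{x\})$ are
independent Bernoulli variables.
\end{thm}

We call the first term the \emph{pair entropy}. Up to sign it is the
two-body term in the expansion of Nettleton and Green \cite{NG}, which
is widely used to estimate the entropy of liquids \cite{BE}. In general
the remainder of that expansion can have either sign.

\begin{cor}
If $\eta_1,\eta_2,\dots$ are independent copies of a process as in
Theorem \ref{thm:pair}, then for every $n\ge1$
\[
n^2D\left(\left.\frac1n\circ\sum_{i=1}^n\eta_i\right\Vert\Po(\mu)\right)
\ge\frac14\iint(1-g)^2\dd\mu\dd\mu .
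\]
\end{cor}

\begin{proof}
The thinned sum has pair correlation $1-K/n$. We shall see in Section
\ref{sec:lower} that $|K|\le1$, and on $[-1,1]$ we have
$\phi(1-x)=\sum_{j\ge2}x^j/(j(j-1))$. By the Schur product theorem the
pointwise powers of $K$ have non-negative integrals. Keep the term
$j=2$.
\end{proof}

If $S$ is a single point and $n=1$, this is (\ref{eq:HJK}). We turn to
the dual statements.

\begin{defn}
Let $\sigma$ be a probability measure on $S$. A \emph{collision kernel
of degree} $p>0$ is a kernel with $0\le w\le1$ and
$\int w(x,y)\dd\sigma(y)=p$ for all $x$. For independent
$X_1,X_2,\dots$ with distribution $\sigma$, the probability of no
collision is
\[
B_N=\E\prod_{1\le i<j\le N}\bigl(1-w(X_i,X_j)\bigr).
\]
\end{defn}

\begin{thm}\label{thm:birthday}
If a collision kernel of degree $p$ is positive semidefinite on
$L^2(\sigma)$, then $B_N\le(1-p)^{\binom N2}$ for every $N\ge2$.
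\end{thm}

Perkins \cite{Perkins} calls this a \emph{birthday inequality}. It needs
some hypothesis: if there are two equally likely types and different
types collide, then $B_3=1/4>1/8$. For hard spheres in dimension $d$,
Perkins proved it at packing fractions of order $3^{-d}$ and showed that
it can fail at high density. The hard sphere kernel is not positive
semidefinite, but its negative eigenvalues are exponentially small
relative to its degree. This is enough for our method.

The hard sphere process with activity $z$ is a Poisson process of
intensity $z$ on the torus $(\mathbb{R}/L\mathbb{Z})^d$, conditioned on
all distances being at least $1$. With $\sigma$ uniform and
$w(x,y)=1\{|x-y|<1\}$, its partition function is
$\Xi=\sum_N(zL^d)^NB_N/N!$. The pressure is $P=L^{-d}\ln\Xi$ and the
density is $\rho=L^{-d}\E|\eta|$. If $v$ is the volume of a ball of
radius $1$, the packing fraction is $2^{-d}\rho v$. Let $W(a)$ be the
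positive solution of $We^W=a$, and put
\[
F(a)=W(a)+\tfrac12W(a)^2,\qquad c_0=\tfrac12\ln\tfrac43=0.1438\ldots
\]

\begin{thm}\label{thm:spheres}
Consider hard spheres with $d\ge2$ and $L\ge4$. Put $a=zv$ and
$\delta=a(3/4)^{d/2}$.
\begin{enumerate}
\item For every $z>0$,
\[
(1-2\delta)F(a)\le vP\le e^{9\delta/2}F(a).
\]
\item For $0<c<c_0$ there are $b>0$ and $d_0$, depending only on $c$,
such that $d\ge d_0$ and $\rho v\le cd$ imply
\[
\left|\frac P\rho-1-\frac{\rho v}2\right|\le e^{-bd}.
\]
\item If $c<c_0/2$, then $b$ and $d_0$ can be chosen so that the same
conditions also imply
\[
\rho\int_{|x|\ge1}\phi\bigl(g(0,x)\bigr)\dd x\le e^{-bd}.
\]
\end{enumerate}
\end{thm}

All the bounds are uniform in $L$. The equation of state in part 2 was
predicted from the virial expansion by Frisch, Rivier and Wyler
\cite{FRW}; see also \cite{FP}. Part 3 is an instance of the
decorrelation principle proposed by Torquato and Stillinger \cite{TS}.

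The lower bound in part 1 is essentially due to Jenssen, Joos and
Perkins \cite{JJP}, and we follow their argument. The upper bound is the
new half. Analyticity of the pressure for $a<e$, which corresponds to
$\rho v$ of order one, was proved in \cite{MP}. Positivity of the
collision kernel, or a bound on its least eigenvalue, has been used to
obtain spectral gaps for Glauber dynamics \cite{KKO,CCYZ}. On this basis
uniqueness and analyticity for hard spheres have been extended to
exponentially large $a$ \cite{GJMPPS}. To our knowledge these works do
not evaluate the pressure, and no upper bound matching \cite{JJP} was
known when $\rho v\to\infty$. We use a spectral gap only for part 3.

Our method is to split a process into many exchangeable thinnings and to
apply the chain rule twice. Such use of the chain rule is familiar from
the pinning lemma \cite{Montanari,RT}. Its continuous counterpart on
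$\mathbb{N}_0$ is the second derivative of divergence under thinning,
which was studied by Yu \cite{Yu} and bounded for ultra log-concave
distributions by Kavvadias \cite{Kavvadias}. The point added here is
that the fluctuations created by conditioning enter through a quadratic
form, whose sign can be controlled.

Section \ref{sec:exch} treats exchangeable variables and proves Theorem
\ref{thm:birthday}. Section \ref{sec:thin} applies the result to
thinnings, and Theorem \ref{thm:pair} follows in Section
\ref{sec:lower}. For general collision kernels, partition functions are
bounded in Section \ref{sec:partition} and the probabilities $B_N$ in
Section \ref{sec:asymp}. Section \ref{sec:packings} specializes to
spheres and codes. Two auxiliary proofs are placed in the appendix.

\section{Inequalities for exchangeable variables}\label{sec:exch}

\begin{lem}\label{lem:exch}
Let $\xi_1,\dots,\xi_n$ be exchangeable random elements of a standard
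Borel space, and let $R$ be a probability measure on that space. Let
$Q_k$ be the conditional distribution of $\xi_{k+1}$ given
$\xi_1,\dots,\xi_k$. If $T\ge0$ is a kernel and $\ln T(\xi_1,\xi_2)$ is
integrable, then
\[
D(\xi_1,\dots,\xi_n\Vert R^n)\ge\binom n2\E\ln T(\xi_1,\xi_2)
+\sum_{k=0}^{n-2}(n-1-k)\,\E\bigl(1-T[Q_k]\bigr).
\]
\end{lem}

\begin{proof}
The chain rule, used twice, and exchangeability give
\begin{align*}
D(\xi_1,\dots,\xi_n\Vert R^n)
&\ge\sum_{j=2}^nI(\xi_j;\xi_1,\dots,\xi_{j-1})
=\sum_{i<j}I(\xi_i;\xi_j\mid\xi_1,\dots,\xi_{i-1})\\
&=\sum_{k=0}^{n-2}(n-1-k)\,I(\xi_{k+1};\xi_{k+2}\mid\xi_1,\dots,\xi_k).
\end{align*}
Let $J_k$ be the conditional distribution of $(\xi_{k+1},\xi_{k+2})$.
Both its marginals equal $Q_k$, so the last mutual information is
$\E D(J_k\Vert Q_k\otimes Q_k)$. The variational formula for divergence
gives
\[
D(J_k\Vert Q_k\otimes Q_k)\ge\int\ln T\dd J_k+1-T[Q_k].
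\]
Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:birthday}]
We may assume that $B_N>0$, so that $p<1$. Let $(\xi_1,\dots,\xi_N)$
have density $B_N^{-1}\prod_{i<j}(1-w(x_i,x_j))$ with respect to
$\sigma^N$. The number $A=\E\ln(1-w(\xi_1,\xi_2))$ is finite because
$x\ln x$ is bounded on $[0,1]$.

We have $Q_k\ll\sigma$, and the degree is constant, so
$w[Q_k]=p+w[Q_k-\sigma]\ge p$. Thus $T=(1-w)/(1-p)$ satisfies
$T[Q_k]\le1$. By Lemma \ref{lem:exch},
\[
\binom N2A-\ln B_N=D(\xi_1,\dots,\xi_N\Vert\sigma^N)
\ge\binom N2\bigl(A-\ln(1-p)\bigr).\qedhere
\]
\end{proof}

\section{Thinning and moment calculations}\label{sec:thin}

Let $n\ge3$. Give each point of $\eta$ an independent uniform colour in
$\{1,\dots,n\}$, and let $\xi_i$ consist of the points of colour $i$.
The $\xi_i$ are exchangeable, and each is distributed as
$\frac1n\circ\eta$. For $0\le k\le n-2$ define a random measure by
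\[
\ell_k(A)=n\Pr\bigl(|\xi_{k+1}|=\xi_{k+1}(A)=1\mid\xi_1,\dots,\xi_k\bigr).
\]
Its mean does not depend on $k$ and equals
\[
\mu_n=\E\bigl[(1-1/n)^{|\eta|-1}\eta\bigr],
\]
which increases to $\mu$ as $n\to\infty$. For every kernel $w$,
\begin{equation}
\E\,w[\ell_k]=w[\mu_n]+\E\,w[\ell_k-\mu_n].
\label{eq:center}
\end{equation}

\begin{prop}\label{prop:main}
Let $\mu'$ be a finite measure with $D(\eta\Vert\Po(\mu'))<\infty$. Let
$w\le1$ be a kernel for which
\[
U(\eta)=-\sum_{i<j}\ln\bigl(1-w(x_i,x_j)\bigr)
\]
is integrable. Then $\ell_k\ll\mu'$ almost surely, and
\begin{equation}
D(\eta\Vert\Po(\mu'))+\E U(\eta)\ge
\limsup_{n\to\infty}\sum_{k=0}^{n-2}\frac{n-1-k}{n^2}\,\E\,w[\ell_k].
\label{eq:main}
\end{equation}
\end{prop}

Note that the sum of the weights in (\ref{eq:main}) tends to $1/2$.

\begin{proof}
Colouring turns $\Po(\mu')$ into $\Po(\mu'/n)^n$. By data processing,
\[
D(\xi_1,\dots,\xi_n\Vert\Po(\mu'/n)^n)\le D(\eta\Vert\Po(\mu'))<\infty .
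\]
In particular $Q_k\ll\Po(\mu'/n)$, and hence $\ell_k\ll\mu'$, almost
surely.

Put $T(\delta_x,\delta_y)=1-w(x,y)$, and put $T=1$ if either
configuration does not consist of exactly one point. Then
$1-T[Q_k]=n^{-2}w[\ell_k]$. Given $\eta$, a specified ordered pair of
its points makes up $(\xi_1,\xi_2)$ with probability
$n^{-2}(1-2/n)^{|\eta|-2}$. Therefore
\[
\binom n2\E\ln T(\xi_1,\xi_2)
=-\frac{n-1}n\,\E\bigl[(1-2/n)^{|\eta|-2}U(\eta)\bigr].
\]
This tends to $-\E U(\eta)$ by dominated convergence, and Lemma
\ref{lem:exch} completes the proof.
\end{proof}

The measure $\ell_k$ must fluctuate at least as much as its best linear
prediction does.

\begin{lem}\label{lem:var}
Let $f$ be bounded, with $\mu(f^2)=1$ and $\Var\,\eta(f)=1-\theta$.
There are numbers $s_n\to\theta$ such that, with $t=k/n$,
\[
\Var\,\ell_k(f)\ge\frac{t\,s_n^2}{1-t\theta}\qquad(0\le k\le n-2).
\]
\end{lem}

\begin{proof}
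Let $k\ge1$ and $Y=\xi_1(f)+\dots+\xi_k(f)$. Then $\E Y=t\mu(f)$ and
\[
\Var(Y)=t^2(1-\theta)+t(1-t)=t(1-t\theta).
\]
Since $Y$ is a function of the first $k$ colour classes,
\[
\E[\ell_k(f)Y]=n\,\E\bigl[\xi_{k+1}(f)1\{|\xi_{k+1}|=1\}Y\bigr]
=t\,\E\Bigl[(1-1/n)^{|\eta|-2}\sum_{i\ne j}f(x_i)f(x_j)\Bigr].
\]
Hence $\mathrm{Cov}(\ell_k(f),Y)=-ts_n$, where $s_n$ does not depend on
$k$ and
\[
s_n\to\mu(f)^2-\E\sum_{i\ne j}f(x_i)f(x_j)=\theta .
\]
Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Lower bounds on divergence}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
For bounded $f$ we have
\begin{equation}
\iint K(x,y)f(x)f(y)\dd\mu(x)\dd\mu(y)=\mu(f^2)-\Var\,\eta(f),
\label{eq:form}
\end{equation}
and this lies in $[0,\mu(f^2)]$. The Cauchy--Schwarz inequality for this
form, together with $K\le1$, gives
$|\iint_{A\times B}K\dd\mu\dd\mu|\le\mu(A)\mu(B)$ for all measurable
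$A,B$. Thus $|K|\le1$ almost everywhere, and we choose a version for
which this holds everywhere.

The operator $K$ is Hilbert--Schmidt. Its non-zero eigenvalues
$\theta_i$ lie in $(0,1]$, and the corresponding orthonormal
eigenfunctions $f_i$ are bounded.

We may assume that the divergence is finite. Use Proposition
\ref{prop:main} with $\mu'=\mu$ and $w=K$. Then $U$ is integrable and
$\E U=-\frac12\iint g\ln g\dd\mu\dd\mu$. By (\ref{eq:center}),
\begin{equation}
D(\eta\Vert\Po(\mu))\ge\frac12\iint\phi(g)\dd\mu\dd\mu
+\limsup_{n\to\infty}\sum_{k=0}^{n-2}\frac{n-1-k}{n^2}\,
\E K[\ell_k-\mu_n].
\label{eq:general}
\end{equation}
For later use we note that (\ref{eq:general}) holds for every process
with finite divergence and bounded $g$.

Fix a finite set $M$ of indices. The kernel
$K-\sum_{i\in M}\theta_if_i\otimes f_i$ is bounded and positive
semidefinite, so its form is non-negative on all of $L^1(\mu)$. Hence
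\[
\E K[\ell_k-\mu_n]\ge\sum_{i\in M}\theta_i\Var\,\ell_k(f_i).
\]
By Lemma \ref{lem:var} and bounded convergence of the Riemann sums, the
last term of (\ref{eq:general}) is at least
\[
\sum_{i\in M}\theta_i^3\int_0^1\frac{t(1-t)}{1-t\theta_i}\dd t
=\sum_{i\in M}\sum_{j=3}^\infty\frac{\theta_i^j}{j(j-1)}.
\]
Letting $M$ increase proves (\ref{eq:pair}).

For independent Bernoulli counts, $K(x,y)=1\{x=y\}$ and the eigenvalues
are the numbers $\mu(\{x\})$. Both sides of (\ref{eq:pair}) then equal
$\sum_x\phi(1-\mu(\{x\}))$.
\end{proof}

\section{Bounds on partition functions}\label{sec:partition}

Let $w$ be a collision kernel of degree $p$. We measure its negative
eigenvalues and its triangles by numbers $\gamma_1,\gamma_2\ge0$ such
that
\begin{align}
w[f\sigma]&\ge-\gamma_1p\,\sigma(f^2)
&&\text{for all }f\in L^2(\sigma),\label{eq:g1}\\
w[f\sigma]&\le\gamma_2p\,\sigma(f)
&&\text{whenever }0\le f\le w(x,\cdot)\text{ for some }x.\label{eq:g2}
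\end{align}

For a finite measure $\nu$, the \emph{Gibbs process} with activity
measure $\nu$ has density proportional to $e^{-U}$ with respect to
$\Po(\nu)$. Put $c_x(\eta)=\prod_i(1-w(x,x_i))$. The Mecke formula gives
the Georgii--Nguyen--Zessin identity
\begin{equation}
\E\sum_iH(x_i,\eta-\delta_{x_i})=\E\int c_x(\eta)H(x,\eta)\dd\nu(x).
\label{eq:GNZ}
\end{equation}
In particular the mean measure has density $\E c_x\le1$ with respect to
$\nu$. We take $\nu=(a/p)\sigma$ with $a>0$, so that
$\int w(x,y)\dd\nu(y)=a$. The partition function is
\[
\Xi(a)=\sum_{N=0}^\infty\frac{(a/p)^N}{N!}B_N .
\]

We shall use the elementary identities
\begin{equation}
aF'(a)=W(a),\qquad aW'(a)=\frac{W(a)}{1+W(a)},\qquad
F(a)=\max_{m>0}\left(m-m\ln\frac ma-\frac{m^2}2\right).
\label{eq:F}
\end{equation}
Since $F'=e^{-W}$ decreases and $F(0)=0$, we also have $F(sa)\le sF(a)$
for $s\ge1$.

\begin{thm}\label{thm:partition}
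For a collision kernel of degree $p$ and every $a>0$,
\[
(1-a\gamma_2)F(a)\le p\ln\Xi(a)\le e^{a\gamma_1/2}F(a).
\]
The upper bound requires only (\ref{eq:g1}), and the lower bound
requires only (\ref{eq:g2}).
\end{thm}

\begin{proof}
Let $\eta$ be the Gibbs process. Put $r=\E|\eta|/\nu(S)$ and
$m=ar=p\,\E|\eta|$.

\textbf{Upper bound.} The density of $\eta$ with respect to $\Po(r\nu)$
is $e^{r\nu(S)}r^{-|\eta|}e^{-U}/\Xi(a)$. The variable $U\ge0$ is
integrable because $Ue^{-U}$ is bounded. Hence
\begin{equation}
p\bigl(D(\eta\Vert\Po(r\nu))+\E U\bigr)=m-m\ln\frac ma-p\ln\Xi(a).
\label{eq:gibbs}
\end{equation}

The colour classes have density proportional to
$e^{-U(\xi_1+\dots+\xi_n)}$ with respect to $\Po(\nu/n)^n$, and adding a
point cannot increase this density. Condition on all classes except
$\xi_{k+1}$. The probability that $\xi_{k+1}$ is a single point in $A$
is then at most $\nu(A)/n$ times the probability that it is empty.
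Averaging gives
\begin{equation}
\ell_k\le\nu .
\label{eq:dom}
\end{equation}

Write $\ell_k=f\nu$ with $0\le f\le1$, and put $\bar f=\sigma(f)$. The
degree is constant and $\sigma((f-\bar f)^2)\le\bar f$, so (\ref{eq:g1})
gives
\[
w[\ell_k]=a\nu(S)\bar f^2+w[(f-\bar f)\nu]
\ge\nu(S)\bigl(a\bar f^2-a\gamma_1\bar f\bigr).
\]
Here $\E\bar f=\mu_n(S)/\nu(S)\to r$. By Jensen's inequality and
Proposition \ref{prop:main}, the left side of (\ref{eq:gibbs}) is at
least $(m^2-a\gamma_1m)/2$. Therefore
\[
p\ln\Xi(a)\le m-m\ln\frac{m}{ae^{a\gamma_1/2}}-\frac{m^2}2
\le F\bigl(ae^{a\gamma_1/2}\bigr)\le e^{a\gamma_1/2}F(a).
\]

\textbf{Lower bound.} This is the local argument of \cite{JJP}. We may
assume that $\tau=a\gamma_2<1$. Let $u(x)=\E c_x$ be the density of the
mean measure. Fix $x$, and mark each point $y$ of $\eta$ independently
with probability $w(x,y)$. No point is marked with probability $u(x)$,
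and the mean number of marked points is $\int w(x,y)u(y)\dd\nu(y)$.

Given the unmarked points $\zeta$, the marked points form a Gibbs
process with activity measure $f\nu$, where $f(y)=w(x,y)c_y(\zeta)$. Its
partition function is at most $e^{\nu(f)}$, so it is empty with
probability at least $e^{-\nu(f)}$. Its mean measure is at most $f\nu$.
By (\ref{eq:GNZ}), the bound $\prod_i(1-w_i)\ge1-\sum_iw_i$, and
(\ref{eq:g2}), its mean number of points is therefore at least
\[
\nu(f)-w[f\nu]\ge(1-\tau)\nu(f).
\]
Jensen's inequality now gives
\[
u(x)\ge e^{-\E\nu(f)}
\ge\exp\left(-\frac1{1-\tau}\int w(x,y)u(y)\dd\nu(y)\right).
\]
Integrate with respect to $\sigma$ and use Jensen's inequality again.
This yields $me^{m/(1-\tau)}\ge a$, and hence $m\ge(1-\tau)W(a)$.

Since $m=a\frac{\mathrm d}{\mathrm da}\,p\ln\Xi(a)$, we have shown that
the derivative of $p\ln\Xi$ at $a$ is at least $(1-\tau)F'(a)$. The same
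holds at all smaller activities with the same $\tau$. Integrating from
$0$ finishes the proof.
\end{proof}

\section{Asymptotic birthday probabilities}\label{sec:asymp}

The Poisson approximation to the number of collisions suggests that
$\ln B_N\approx-\binom N2p$. We show that this can remain correct when
each point takes part in an unbounded number of collisions on average.

\begin{thm}\label{thm:canonical}
Consider a sequence of collision kernels satisfying (\ref{eq:g1}) and
(\ref{eq:g2}), and sample sizes $N\to\infty$ with $m=Np\ge1$. If
$(\gamma_1+\gamma_2)e^{\beta m}\to0$ for some fixed $\beta>1$, then
\[
\ln B_N=-(1+o(1))\binom N2p .
\]
\end{thm}

\begin{proof}
Take $a=me^m$, so that $a\gamma_1\to0$. We have
$B_N\le N!\,(p/a)^N\Xi(a)$. Theorem \ref{thm:partition} and Stirling's
formula give
\[
\frac1N\ln B_N\le\ln\frac ma-1+(1+o(1))\frac{F(a)}m+o(1)
=-\frac m2+o(m).
\]

For the other direction, fix $0<\kappa<\min\{1/2,\beta-1\}$. Put
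$m_1=(1+\kappa)m$ and $a=m_1e^{m_1}$. Then
$(\gamma_1+\gamma_2)aF(a)\to0$, so $p\ln\Xi(ae^s)=F(ae^s)+o(1)$
uniformly for $|s|\le1$. By (\ref{eq:F}), the Gibbs process with
parameter $a$ satisfies
\[
p\ln\E e^{s|\eta|}=F(ae^s)-F(a)+o(1)\le m_1s+\frac{s^2}2+o(1).
\]
Chernoff's bound with $s=\pm\kappa$ shows that eventually
\[
\Pr\bigl(\bigl|p|\eta|-m_1\bigr|>\kappa m\bigr)\le2e^{-\kappa^2N/3}.
\]
So there is an integer $N'\in[N,(1+2\kappa)N]$ with
$\Pr(|\eta|=N')\ge1/(2N)$. With $m'=N'p$ this gives
\[
\frac1{N'}\ln B_{N'}\ge\frac{F(a)}{m'}+\ln\frac{m'}a-1-o(1)
\ge-\frac m2-C\kappa m-o(1),
\]
where $C$ is an absolute constant.

Finally, for each $N$-subset $A$ of $\{1,\dots,N'\}$ let $h_A$ be the
product of $1-w(X_i,X_j)$ over the pairs in $A$. Each index belongs to
$q=\binom{N'-1}{N-1}$ subsets, and each pair to at most $q$. Finner's
generalization of H\"older's inequality \cite{Finner} gives
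\[
B_{N'}\le\E\prod_Ah_A^{1/q}\le\prod_A(\E h_A)^{1/q}=B_N^{N'/N}.
\]
The lower bound therefore holds for $\frac1N\ln B_N$ as well. Let
$\kappa\to0$.
\end{proof}

\section{Continuous and discrete packings}\label{sec:packings}

The parameters of the two basic packing problems are estimated in the
appendix.

\begin{lem}\label{lem:geom}
Let $\sigma$ be uniform.
\begin{enumerate}
\item For hard spheres with $d\ge2$ and $L\ge4$, one may take
$\gamma_1=9(3/4)^{d/2}$ and $\gamma_2=2(3/4)^{d/2}$.
\item Let $S=\{0,1\}^d$, and let $w$ be the indicator of Hamming
distance at most $t$. If $t$ is even and $t/d\to\theta\in(0,1/2)$, there
is $b_\theta>0$ such that one may take
$\gamma_1=\gamma_2=e^{-b_\theta d}$ for large $d$.
\end{enumerate}
\end{lem}

In both cases $p\to0$ as $d\to\infty$, so Theorem \ref{thm:canonical}
has the following consequence.

\begin{cor}
Let $c<c_0$ in case 1 of Lemma \ref{lem:geom}, and let $c<b_\theta$ in
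case 2. Then $\ln B_N=-(1+o(1))\binom N2p$ as $d\to\infty$, uniformly
for $1\le Np\le cd$.
\end{cor}

In case 2, $B_N$ is the probability that $N$ random words form a code
correcting $t/2$ errors, and $1/p$ is the Gilbert--Varshamov size. Jiang
and Vardy \cite{JV} proved that codes exceeding this size by a factor of
order $d$ exist. The corollary determines how rare they are.

For part 3 of Theorem \ref{thm:spheres} we need to know that hard
spheres are almost underdispersed. This follows from the known spectral
gap method of \cite{BCDP,KKO}, which is recalled in the appendix.

\begin{lem}\label{lem:gap}
If $a\gamma_1<1$, the hard sphere process satisfies
$\Var\,\eta(f)\le\mu(f^2)/(1-a\gamma_1)$ for all bounded $f$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:spheres}]
Here $p=vL^{-d}$, so $p\ln\Xi=vP$ and $m=p\,\E|\eta|=\rho v$.

\textbf{Part 1.} Combine Theorem \ref{thm:partition} and Lemma
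\ref{lem:geom}.

\textbf{Part 2.} Fix $c_1\in(c,c_0)$, and suppose first that
$a\le e^{c_1d}$. Then $\delta\le e^{-(c_0-c_1)d}$ and $W=W(a)=O(d)$. The
function $G(s)=p\ln\Xi(ae^s)$ is convex, with $G'(0)=m$. Part 1 gives
\[
G(s)=F(ae^s)+O(d\delta W)\qquad(|s|\le1).
\]
By (\ref{eq:F}), $F(ae^s)=F(a)+sW+O(s^2W)$ in this range. The derivative
$G'(0)$ lies between the difference quotients at $s=\pm\sqrt\delta$.
Hence
\begin{equation}
m=W\bigl(1+O(d\sqrt\delta)\bigr),\qquad
\frac P\rho=\frac{G(0)}m=1+\frac m2+O(d^2\sqrt\delta).
\label{eq:eos}
\end{equation}
At $a=e^{c_1d}$ this gives $m>cd$ for large $d$. Since $m$ increases
with $a$, the hypothesis $m\le cd$ implies $a\le e^{c_1d}$, and part 2
follows.

\textbf{Part 3.} Now choose $c_1\in(c,c_0/2)$. By translation invariance
$\mu=r\nu$, where $r=m/a$. Since $U=0$ almost surely, (\ref{eq:gibbs})
and (\ref{eq:eos}) give
\begin{equation}
\frac{D(\eta\Vert\Po(\mu))}{\mu(S)}
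=1+\ln\frac am-\frac P\rho=\frac m2+O(d^2\sqrt\delta).
\label{eq:Dhs}
\end{equation}

Two applications of (\ref{eq:GNZ}) show that $g\le r^{-2}$, so
(\ref{eq:general}) applies. For large $d$ we have
$a\gamma_1=9\delta\le1/2$. Then (\ref{eq:form}) and Lemma \ref{lem:gap}
give $K[f\mu]\ge-18\delta\,\mu(f^2)$. By (\ref{eq:dom}), the density of
$\ell_k$ with respect to $\mu$ lies in $[0,1/r]$. Its mean is at most
$1$, so its variance is at most $1/r$. Thus
\[
\E K[\ell_k-\mu_n]\ge-18\delta\,\mu(S)/r .
\]
Since $g(0,x)=0$ for $|x|<1$, inequality (\ref{eq:general}) yields
\[
\frac{D(\eta\Vert\Po(\mu))}{\mu(S)}\ge
\frac m2+\frac\rho2\int_{|x|\ge1}\phi(g(0,x))\dd x-\frac{9\delta}r .
\]
For large $d$ we have $1/r=e^WW/m\le2(1+a)$, so
$\delta/r\le4e^{(2c_1-c_0)d}$. Comparison with (\ref{eq:Dhs}) proves
part 3.
\end{proof}

\begin{rem}
The formula $vP\sim F(a)$ has been proved for $W(a)$ up to order $d$, and
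it fails at order $d\ln d$. Indeed, Klartag \cite{Klartag} constructed
lattice packings with $\rho v\ge\alpha d^2$, where $\alpha>0$ is an
absolute constant. Dilate such a lattice by $1+1/d$, and allow at most
one point in the ball of radius $1/(2d)$ about each lattice point. In
the limit $L\to\infty$ this gives
\[
vP\ge(\alpha/e)\,d^2\ln\bigl(1+a(2d)^{-d}\bigr).
\]
At $a=(4d)^d$ the right side has order $d^3$, whereas $W(a)\sim d\ln d$
and $F(a)=O(d^2\ln^2d)$. We do not determine the pressure in the
intermediate range, and we do not claim that $c_0$ is optimal.
\end{rem}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
In both cases we may take $x=0$ in (\ref{eq:g2}). Order each pair of
points by distance from $0$. Since $f\le1$, it suffices that
\[
\gamma_2\ge\frac2p\sup_{y:\,w(0,y)=1}\sigma(A_y),\qquad
A_y=\{y':|y'|\le|y|,\ w(y,y')=1\}.
\]
The estimates of $\sigma(A_y)$ below are of the kind used in
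\cite{JJP,JV}.

\textbf{Case 1.} Since $L\ge4$, distances within the unit ball are
Euclidean. For $y'\in A_y$,
\[
\left|y'-\frac y2\right|^2=\frac{|y'|^2+|y'-y|^2}2-\frac{|y|^2}4
\le\frac34 .
\]
Thus $\sigma(A_y)\le(3/4)^{d/2}p$, which gives $\gamma_2$.

Put $s=d/2$. The eigenvalue of $w$ at a non-zero frequency of length $u$
is $p\,\Gamma(s+1)(2/u)^sJ_s(u)$. The Bessel function $J_s$ is positive
on $(0,s]$ and is bounded by $1$ in absolute value \cite{Watson}. Also
$\Gamma(s+1)\le e\sqrt s\,(s/e)^s$ for $s\ge1$. So a negative eigenvalue
has absolute value at most
\[
p\,e\sqrt s\,(2/e)^s\le9p\,(3/4)^s .
\]
The last step holds because the maximum of $e\sqrt s\,(8/(3e))^s$ is
$\bigl(e/(2\ln(3e/8))\bigr)^{1/2}<9$.

\textbf{Case 2.} Let $H$ denote binary entropy in bits, so that
$p=2^{d(H(\theta)-1+o(1))}$. Suppose that $y'\in A_y$ has $i$ ones
outside the support of $y$ and $j$ zeros inside it. Then $i\le j$ and
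$i+j\le t$, so $i\le t/2$. Enlarging the support to a set of size $t$,
we obtain
\[
\frac1d\log_2|A_y|\le
\theta+(1-\theta)H\left(\frac\theta{2(1-\theta)}\right)+o(1).
\]
By strict concavity of $H$, the limit of the right side is less than
$H(\theta)$. So $\gamma_2$ can be taken exponentially small.

On characters of weight $j$, the eigenvalue of $w$ is
$\Lambda_j=2^{-d}\mathcal{K}_t(j-1)$, where $\mathcal{K}_t$ is the
Krawtchouk polynomial of degree $t$ for length $d-1$. Its extreme zeros
are $(\theta^*+o(1))d$ and $(1-\theta^*+o(1))d$, where
$\theta^*=\frac12-\sqrt{\theta(1-\theta)}$; see \cite{Levenshtein}. As
$t$ is even, $\mathcal{K}_t$ is negative only between these zeros.
Parseval's identity gives $\sum_j\binom dj\Lambda_j^2=p$. Hence every
negative eigenvalue satisfies
\[
\frac{\Lambda_j^2}{p^2}\le2^{d(1-H(\theta)-H(\theta^*)+o(1))}.
\]
Now $H(x)>4x(1-x)$ on $(0,1/2)$, and
$4\theta(1-\theta)+4\theta^*(1-\theta^*)=1$. So $\gamma_1$ can also be
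taken exponentially small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Put $\nabla_xG(\eta)=G(\eta+\delta_x)-G(\eta)$ and
\[
\mathcal{A}G(\eta)=\sum_i\nabla_{x_i}G(\eta-\delta_{x_i})
-\int c_x\nabla_xG\dd\nu(x).
\]
The number of spheres on the torus is bounded. By (\ref{eq:GNZ}),
$\mathcal{A}$ is a bounded self-adjoint operator on the square
integrable functions of $\eta$, and
\[
\E[G\,\mathcal{A}G]=\E\int c_x(\nabla_xG)^2\dd\nu(x).
\]
A function in its null space is unchanged when points are removed, and
is therefore constant.

Expanding the square and using (\ref{eq:GNZ}) gives the Bochner identity
of \cite{BCDP},
\[
\E(\mathcal{A}G)^2=\E[G\,\mathcal{A}G]
+\E\iint c_xc_y\Bigl(w\,\nabla_xG\,\nabla_yG
+(1-w)(\nabla_x\nabla_yG)^2\Bigr)\dd\nu(x)\dd\nu(y),
\]
where $w=w(x,y)$. Apply (\ref{eq:g1}) to $x\mapsto c_x\nabla_xG$ and use
$c_x^2\le c_x$. This gives
$\mathcal{A}^2\ge(1-a\gamma_1)\mathcal{A}$, so $\mathcal{A}$ has no
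spectrum in $(0,1-a\gamma_1)$. Thus
$(1-a\gamma_1)\Var(G)\le\E[G\,\mathcal{A}G]$. For $G=\eta(f)$ the right
side equals $\mu(f^2)$.
\end{proof}

\end{document}
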